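# Sharp Thresholds for When the L₁-Regularized L₂-SVM Becomes a Lasso on Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of the $L_1$-regularized $L_2$-SVM is the dual of a Lasso with one extra constraint: its variables are nonnegative. This paper asks how many features it takes before that constraint has no effect anywhere on the regularization path. The question is answered for sparse binary data in which each feature occurs in $p$ random samples out of $n$, with $p$ fixed. The threshold has order $n\ln n$, and its constant and limit law are determined. With an unpenalized bias and unequal class sizes, the constraint stops mattering when every minority sample has a feature that occurs only in its own class. Without a bias the obstruction is different, and for label-independent features the threshold is half as large. In that case the whole dual path in the critical window is found in closed form. The analysis also shows that support vector proliferation for the $L_1$ penalty is not monotone: as features are added, it can appear, disappear, and appear again.

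**Keywords:** Sparse support vector machine, Lasso, regularization path, random hypergraph.

## 1 Introduction

Zhao, Liu, and Cox [1] screen features for the $L_1$-regularized $L_2$-SVM by enclosing its dual solution in the intersection of a ball and the nonnegative orthant. Balls of this kind are also used for the Lasso [2, 3, 4]. The orthant is what belongs to the SVM: without it, the dual problem is that of a Lasso fitted to the labels. Most of the data in [1] are sparse, and the bias is left unpenalized. This raises a question about the model itself. On sparse data, when does the nonnegative constraint change the solution at any point of the path?

The closest earlier work concerns the end of the path. There, *support vector proliferation* means that the hard-margin SVM interpolates the labels. For the $L_2$ penalty it was established in [5, 6] and extended to kernels and structured features in [7]. Ardeshir, Sanford, and Hsu [8] located its threshold at $2n\ln n$ Gaussian features. They conjectured that the $L_1$ penalty needs far more than $n\ln n$ Gaussian features. These works prove no threshold for the $L_1$ penalty, and they do not consider the path.

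This paper finds the threshold for the whole path when each feature occurs in $p$ random samples. Suppose, for example, that these samples are chosen uniformly and the smaller class has proportion $\pi<1/2$. Then the SVM becomes a Lasso at

$$m=\frac{n\,(\ln n+O(1))}{p\,\pi^{p-1}}\ \text{ features with a bias,}\qquad m=\frac{n\,(\ln n+2\ln\ln n+O(1))}{2p\,\pi^{p-1}}\ \text{ without one.}$$

Theorems 1 and 2 identify the obstruction and the limit law in each case, and they allow the features to depend on the labels. Theorem 3 shows that the constraint can matter in the middle of the path but not at its end, and that proliferation need not have a single threshold. The Gaussian conjecture is not addressed.

The proofs draw on matching theory. Krivelevich [9] showed that a random uniform hypergraph has a perfect fractional matching as soon as it has no isolated vertex, and Kahn [10] proved the integral version. The "if" half of Theorem 1 is essentially the linear programming dual of Krivelevich's result. Proposition 1 adapts the expansion criterion of Devlin and Kahn [11]. The obstruction in Theorem 2, called a cherry, is known from matchings in random graphs [12, 13]. The new work lies in the features that mix the two classes. They make an isolated vertex harmless without a bias and decisive with one.

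## 2 L₁-Regularized L₂-SVM on Sparse Data

Let there be $n$ samples $\mathbf x_i\in\{0,1\}^m$ with labels $y_i=\pm1$. A feature is identified with the set $e$ of samples in which it occurs, and repeated features are counted separately. The model is

$$\min_{\mathbf w,b}\ \frac12\sum_{i}\max\bigl(0,1-y_i(\mathbf w^\top\mathbf x_i+b)\bigr)^2+\lambda\|\mathbf w\|_1. \tag{1}$$

It is considered *with bias* ($b$ is free) and *without bias* ($b=0$). Dropping the maximum gives the Lasso. Define

$$\mathbf F_0=\Bigl\{\boldsymbol\theta:\ \Bigl|\sum_{i\in e}y_i\theta_i\Bigr|\le1\text{ for every feature }e\Bigr\},\qquad \mathbf F_1=\mathbf F_0\cap\mathbf y^\perp .$$

Let $\mathbf F=\mathbf F_1$ with bias and $\mathbf F=\mathbf F_0$ without bias. Writing $\Pi$ for Euclidean projection, the dual solutions of Eq. (1) and of the Lasso are, respectively [1, 3],

$$\boldsymbol\theta(\lambda)=\Pi_{\mathbf F\cap\mathbb R_+^n}(\mathbf 1/\lambda),\qquad \boldsymbol\eta(\lambda)=\Pi_{\mathbf F}(\mathbf 1/\lambda).$$

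The constraint **binds** at $\lambda$ if $\boldsymbol\eta(\lambda)$ has a negative entry. In that case Eq. (1) has a strictly smaller optimal value than the Lasso. Otherwise $\boldsymbol\theta(\lambda)=\boldsymbol\eta(\lambda)$, and every Lasso solution solves Eq. (1). The constraint **never binds** if it binds at no $\lambda>0$.

Three standard facts are used.

- A point $\boldsymbol\theta^\circ$ of a closed convex set is the projection of $\mathbf z$ if and only if $(\mathbf z-\boldsymbol\theta^\circ)^\top(\boldsymbol\theta-\boldsymbol\theta^\circ)\le0$ on that set.
- Projections do not increase distances.
- There is a scalar $t$ with $\Pi_{\mathbf F_0}(\mathbf z-t\mathbf y)\in\mathbf y^\perp$, and for any such $t$ this point equals $\Pi_{\mathbf F_1}(\mathbf z)$.

**The data model.** Fix $p\ge2$. The classes $V_+$ and $V_-$ have sizes $n_+\le n_-$, with $n_+/n\to\pi\in(0,1/2]$. The $m$ features are independent. Each one picks $r\in\{0,\dots,p\}$ with probability $q_r$ and is then a uniformly random $p$-set with exactly $r$ positive samples. Every $q_r$ converges to a positive limit. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

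A feature is **pure** if all its samples have the same label. A sample is **covered** if it lies in a pure feature. A **cherry** is a pair of samples, each lying in exactly one pure feature, such that these two features are distinct and intersect. The two samples are its *ends*, and a sample common to the two features is its *center*.

The expected number of pure features at a positive or a negative sample is

$$d_+=pq_pm/n_+,\qquad d_-=pq_0m/n_- .$$

The thresholds are governed by

$$\mu_1=n_+e^{-d_+},\qquad \mu_2=\frac{(p-1)^2}{2}\Bigl(n_+d_+^2e^{-2d_+}+n_-d_-^2e^{-2d_-}\Bigr).$$

**A reference point.** Let $\bar{\boldsymbol\theta}$ equal $1/p$ on $V_+$ and $\beta=n_+/(pn_-)$ on $V_-$, and let $\lambda_0=2pn_-/n$. Then $\bar{\boldsymbol\theta}\in\mathbf F_1$, and the projection of $\mathbf 1$ onto $\mathbf y^\perp$ is $\lambda_0\bar{\boldsymbol\theta}$. On $\mathbf F_1$, minimizing the distance to $\mathbf 1/\lambda$ is the same as maximizing

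$$\Psi(\boldsymbol\theta)=T\,S(\boldsymbol\theta)-\tfrac12\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|^2,\qquad S(\boldsymbol\theta)=\sum_{i\in V_+}\Bigl(\theta_i-\frac1p\Bigr),\quad T=\frac2\lambda-\frac2{\lambda_0}. \tag{2}$$

Hence, with bias,

$$S\le0\text{ on }\mathbf F_1\quad\Longrightarrow\quad\boldsymbol\eta(\lambda)=\min(1,\lambda_0/\lambda)\,\bar{\boldsymbol\theta}\ \text{ for all }\lambda>0. \tag{3}$$

## 3 Thresholds for the Nonnegative Constraint

Write $L=\ln n$. By passing to subsequences, it can be assumed that $m/(nL)\to\kappa\in[0,\infty]$ and that $\mu_1,\mu_2$ converge in $[0,\infty]$. Sections 3.1 and 3.2 assume $0<\kappa<\infty$, so that $d_\pm=\Theta(L)$. Constants may depend on $\kappa$ and on the model.

### 3.1 Describing the Random Data

The incidence graph joins each feature to its samples. The *distance* between two samples is the number of features on a shortest path between them.

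Put $\ell=L/\ln L$ and $d=\min(d_+,d_-)$. A sample is **light** if it lies in at most $\ell$ pure features, and **heavy** otherwise. A feature $e\ni v$ is *almost pure for $v$* if exactly one of its samples has the label $-y_v$. A sample is **poor** if it has at most one almost pure feature.

The following counting rule is used repeatedly. A feature contains $j$ given samples with probability $O(n^{-j})$. So a fixed connected graph with $a$ sample nodes, $k$ feature nodes, and $j$ edges has $O(n^am^kn^{-j})$ copies in expectation. This is $O(nL^k)$ for a tree and $O(L^k)$ otherwise.

Condition on the features of one copy, and mark some of its samples. Let $B$ count the other features that are pure and contain a marked sample. Then $B$ is binomial with mean $M+o(1)$, where $M$ is the sum of $d_\pm$ over the marked samples. For constant $C>0$,

$$\Pr(B=0)=(1+o(1))e^{-M},\qquad \Pr(B\le C\ell)\le e^{-M}n^{o(1)}. \tag{4}$$

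The second estimate is the Chernoff bound $\Pr(B\le r)\le e^{-\mathbb EB}(e\,\mathbb EB/r)^r$. If a marked sample must also be poor, add its almost pure features to $B$. This increases $M$ by $\Theta(L)$.

**Lemma 1.** *There is a constant $C_0$ such that the following hold w.h.p.*

1. *Every sample lies in at most $C_0L$ features.*
2. *The incidence graph within distance 4 of any light sample is a tree.*
3. *At most $C_0$ light samples lie within distance 2 of any sample.*
4. *Every set of at least $nL^{-1/p}$ samples of one class contains a pure feature.*
5. *For every set $U$ of at most $2pnL^{-1/p}$ samples, at most $\zeta|U|$ features have two or more samples in $U$, where $\zeta=L^{1-1/(4p)}$.*

*Proof.* Part 1 follows from the Chernoff bound.

A failure of part 2 gives a connected graph of bounded size with a cycle and a light sample. The expected number of these is at most $e^{-d}n^{o(1)}\to0$. A failure of part 3 gives a connected graph of bounded size with $C_0$ light samples. Their expected number is at most $n^{1+o(1)}e^{-C_0d}$, which tends to zero for large $C_0$.

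For part 4, let $u=\lceil nL^{-1/p}\rceil$. A given $u$-set in one class contains no feature with probability at most $\exp(-\Omega(m(u/n)^p))=\exp(-\Omega(uL^{1/p}))$. There are only $\exp(O(u\ln L))$ such sets.

For part 5, a given set of size $u$ fails with probability at most

$$\Bigl(\frac{Cmu^2}{n^2\zeta u}\Bigr)^{\zeta u}\le\Bigl(C'L^{1/(4p)}\frac un\Bigr)^{\zeta u}\le\Bigl(\frac un\Bigr)^{\zeta u/2}.$$

Multiplying by $(en/u)^u$ and summing over $u$ gives $o(1)$. □

**Lemma 2.** *Let $N_1$ count the uncovered positive samples and $N_2$ the cherries. If $\mu_j\to\infty$, then $N_j/\mu_j\to1$ in probability. If $\mu_j\to\mu<\infty$, then $N_j$ converges in law to a Poisson variable with mean $\mu$.*

*Proof.* By Eq. (4), the $k$th factorial moment of $N_1$ is $(1+o(1))\mu_1^k$.

Two given features are pure positive and share exactly one sample with probability $(1+o(1))q_p^2p^2/n_+$. There are then $(p-1)^2$ choices of ends, and each gives a cherry with probability $(1+o(1))e^{-2d_+}$. Summing over pairs of features and over both classes gives $(1+o(1))\mu_2$. In the same way, ordered $k$-tuples of such cherries on disjoint sample sets contribute $(1+o(1))\mu_2^k$.

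Every other $k$-tuple of distinct cherries has a connected piece with three light samples, or with two light samples and a cycle. By the counting rule, that piece contributes a factor $o(\mu_2)$, and each remaining piece contributes $O(\mu_2)$. So the $k$th factorial moment of $N_2$ is $\mu_2^k+o(\mu_2+\dots+\mu_2^k)$. Chebyshev's inequality and the method of moments finish the proof. □

### 3.2 Absorbing the Heavy Samples

Assume the conclusions of Lemma 1, and let $n$ be large. Let $R$ be the set of samples within distance 1 of a light sample, including the light samples themselves. The next result lets the heavy samples absorb whatever load the light samples place on them.

**Proposition 1.** *Let $V$ be either class and let $s\ge0$. Suppose that $\mathbf g\in[0,2s]^V$ vanishes on light samples and equals $s$ outside $R$. Then*

$$\sum_{i\in V}g_i(\theta_i-1/p)\le0\qquad\text{for all }\boldsymbol\theta\in\mathbf F_0 .$$

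*Proof.* Put $\delta_i=\theta_i-1/p$, so that $\sum_{i\in e}\delta_i\le0$ for every pure feature $e$.

Let $i$ be heavy and $v$ light. By Lemma 1(2), at most one feature at $i$ has another sample within distance 1 of $v$, namely the feature leading from $i$ toward $v$. By Lemma 1(3), $i$ therefore has at least $\ell/2$ pure features whose other samples all lie outside $R$.

For $t>0$, define

$$X_t=\{i\in V\text{ heavy}:\delta_i>t\},\qquad Y_t=\{i\in V\setminus R:\delta_i<-t/(p-1)\}.$$

The set $X_t$ contains no pure feature, so $|X_t|<nL^{-1/p}$. If $i\in X_t$, each of its $\ell/2$ features above meets $Y_t$. Thus at least $|X_t|\ell/(2p)$ features have two samples in $X_t\cup Y_t$.

If $|Y_t|<2(p-1)|X_t|$, Lemma 1(5) bounds this number by $2p\zeta|X_t|$. That is impossible because $\zeta=o(\ell)$. Hence $|Y_t|\ge2(p-1)|X_t|$, and integrating over $t$ gives

$$\sum_{i\in V\setminus R}\max(-\delta_i,0)\ \ge\ 2\sum_{i\in V\text{ heavy}}\max(\delta_i,0).$$

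The negative terms of $\sum g_i\delta_i$ have total size at least $s$ times the left side. The positive terms total at most $s$ times the right side. □

Join two light samples if their distance is at most 3, and call the resulting components **clusters**. Features that contain light samples of different clusters are disjoint.

### 3.3 Treating the Extreme Ranges

**Proposition 2.** *The following hold w.h.p., with or without bias.*

1. *If $\kappa=0$ and $m/\sqrt n\to\infty$, the constraint binds for all $\lambda<(p-1)/2$, and $N_1,N_2>0$.*
2. *If $\kappa=\infty$, then $N_1=N_2=0$ and the constraint never binds. The path is given by Eq. (3) with bias, and by $\boldsymbol\eta(\lambda)=\min(1/\lambda,1/p)\mathbf 1$ without bias.*

*In the first case $\mu_1,\mu_2\to\infty$, and in the second $\mu_1,\mu_2\to0$.*

*Proof.* The last sentence follows from the definitions.

1\. Fix a class. Let $N$ count the pairs of pure features in it that share exactly one sample and meet no other feature. Let $\rho=O(1/n)$ be the probability that a feature meets $2p-1$ given samples of the class. Then $\mathbb EN=\Theta(m^2/n)e^{-\rho m}\to\infty$. Distinct counted pairs occupy disjoint sample sets, and a feature meets the union of two such sets with probability $2\rho-O(n^{-2})$. Hence $\mathbb EN(N-1)\le(1+o(1))(\mathbb EN)^2$. So w.h.p. both classes contain such a component, and $N_2>0$. Also $N_1>0$, by monotonicity in $m$ and Lemma 2 for a small positive $\kappa$.

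In both variants, $\boldsymbol\eta(\lambda)=\Pi_{\mathbf F_0}(\mathbf 1/\lambda-t\mathbf y)$ for some $t$. On one class the projected vector has a constant value $\tau\ge1/\lambda>2/(p-1)$. The projection splits over components. On the component just found, both features have multiplier $\omega=(p\tau-1)/(p+1)$. Their common sample receives

$$\tau-2\omega=\frac{2-(p-1)\tau}{p+1}<0 .$$

2\. Keep only the first $\lceil CnL\rceil$ features, with $C$ so large that $d_\pm\ge2L$. By Eq. (4), w.h.p. no sample is light. Proposition 1 gives $\sum_{i\in V_\pm}(\theta_i-1/p)\le0$ on $\mathbf F_0$. Adding the other features preserves these inequalities and creates no uncovered sample or cherry. It also keeps $\mathbf 1/p$ and $\bar{\boldsymbol\theta}$ in $\mathbf F_0$. The two formulas follow. □

### 3.4 Computing the Threshold with the Bias

**Theorem 1.** *Consider the model with bias, with $\pi<1/2$ and $m/\sqrt n\to\infty$. W.h.p., the constraint never binds if and only if every positive sample is covered, and in that case $\boldsymbol\theta(\lambda)=\min(1,\lambda_0/\lambda)\bar{\boldsymbol\theta}$. Moreover,*

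$$\Pr(\text{the constraint never binds})=e^{-\mu_1}+o(1).$$

*Proof.* By Proposition 2, assume $0<\kappa<\infty$. Let $Z_+$ consist of the light positive samples that are poor or are not alone in their cluster. Let $I$ consist of the uncovered positive samples outside $Z_+$.

The counting rule gives $\mathbb E|Z_+|\le\mu_1n^{-c}$ for some $c>0$. Since $\mu_1\le n^{1-\Omega(1)}$, w.h.p. $|I|L^2=o(n)$. By Lemma 2 and Markov's inequality, w.h.p. one of two cases holds:

- (A) $N_1=0$ and $Z_+=\emptyset$;
- (B) $|I|\ge1$ and $|Z_+|\le|I|/L^4$.

*An upper bound for the SVM.* For each light $v\in V_+\setminus Z_+$, choose a feature $e_v\ni v$. Take it pure if $v$ is covered and almost pure if $v\in I$. These features are disjoint, and their other samples are heavy.

Let $\boldsymbol\theta\in\mathbf F_1\cap\mathbb R^n_+$. If $e_v$ is pure, then $\sum_{i\in e_v}(\theta_i-1/p)\le0$. If $v\in I$, the negative sample $u$ of $e_v$ lies in a pure feature, so nonnegativity gives $\theta_u\le1$. Therefore

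$$\sum_{i\in e_v\cap V_+}(\theta_i-1/p)\le1+\theta_u-\frac{p-1}p\le1+\frac1p .$$

Apply Proposition 1 with $\mathbf g$ the indicator of the heavy positive samples that lie in no $e_v$. Adding the inequalities gives

$$\sum_{i\in V_+\setminus Z_+}(\theta_i-1/p)\le(1+1/p)|I|. \tag{5}$$

In case (A), nonnegativity was not used. Thus $S\le0$ on all of $\mathbf F_1$, and Eq. (3) gives the claim. In case (B), using $T\delta-\delta^2/2\le T^2/2$ on $Z_+$ gives, for $T\ge0$,

$$\max_{\mathbf F_1\cap\mathbb R_+^n}\Psi\le T(1+1/p)|I|+T^2|Z_+|/2. \tag{6}$$

*A better point for the Lasso.* Every feature that meets $I$ contains a negative sample. Pick one from each such feature, and let $U$ be the set of picks. Let $W\supseteq U$ be the set of negative samples within distance 2 of $I$, so $|W|=O(|I|L^2)$. Define $\boldsymbol\theta'$ by

$$y_i\theta'_i=\begin{cases}1/p+2,&i\in I,\\ 1/p-2,&i\in U,\\ 1/p,&i\in(V_+\cup W)\setminus(I\cup U),\\ -\beta',&i\in V_-\setminus W,\end{cases}$$

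where $\beta'$ is chosen so that $\mathbf y^\top\boldsymbol\theta'=0$. Then $\beta'-\beta=O(|I|L^2/n)=o(1)$. Since $\pi<1/2$, it follows that $0<\beta'<1/p$.

The samples of $I$ have tree neighborhoods and mutual distances greater than 3. So there are three kinds of features.

- A feature that meets $I$ has exactly one sample in $I$ and one in $U$. Its sum $\sum_{i\in e}y_i\theta_i'$ is $1$.
- A feature that meets $U$ but not $I$ has exactly one sample in $U$ and lies in $V_+\cup W$. Its sum is $-1$.
- Every other feature has all its entries in $[-1/p,1/p]$.

Hence $\boldsymbol\theta'\in\mathbf F_1$, and

$$S(\boldsymbol\theta')=2|I|,\qquad\Psi(\boldsymbol\theta')=2T|I|-O(|I|L^2). \tag{7}$$

At $T=L^3$ this exceeds the bound in Eq. (6), because $1+1/p<2$. So the constraint binds in case (B). The probability formula follows from Lemma 2. □

The point $\boldsymbol\theta'$ shows what the bias does. The equation $\mathbf y^\top\boldsymbol\theta=0$ holds most of the larger class below $1/p$, where its dual variables can move at little cost. A single uncovered minority sample can then push some of them below zero.

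### 3.5 Computing the Threshold without the Bias

Without the bias, both classes reach $1/p$. Put $\boldsymbol\delta=\boldsymbol\theta-\mathbf 1/p$. If a feature $e\ni v$ has $j$ samples with label $-y_v$, its constraint reads

$$-\frac{2(p-j)}p\le\sum_{i\in e}y_vy_i\delta_i\le\frac{2j}p. \tag{8}$$

Let $j_v$ be the smallest such $j$ over the features at $v$, and call the features that attain it *eligible* for $v$. Thus $j_v=0$ exactly when $v$ is covered. Set $j_v=\infty$ if $v$ lies in no feature.

Let $0<\kappa<\infty$. A cluster is *regular* if it is one of the following:

- a single sample;
- a pair of samples, neither of them poor, which are not two uncovered samples in a common feature.

Let $Z$ be the union of the other clusters. By the counting rule,

$$\mathbb E|Z|\le n^{1+o(1)}e^{-3d}+n^{1-\Omega(1)}e^{-2d}+O(nLe^{-2d})=O(\mu_2/L). \tag{9}$$

The three terms count clusters of size at least three, pairs with a poor member, and uncovered pairs in a common feature. A cherry is *regular* if its ends form a regular cluster. It then has a unique center, which is heavy.

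**Proposition 3.** *Assume the conclusions of Lemma 1. Let $0\le s_+\le s_-$, with $s_+=s_-$ unless every negative sample is heavy. Write $s_i=s_\pm$ for $i\in V_\pm$, and let $z_i=s_i$ outside $Z$ and $z_i=0$ on $Z$. For $0\le h\le\min(s_+/3,\,2/p)$, define*

$$\delta^\circ_i=\begin{cases}h,&i\text{ is an end of a regular cherry},\\-h,&i\text{ is the center of a regular cherry},\\0,&i\in Z,\\ \min(s_i,2j_i/p),&\text{otherwise}.\end{cases}$$

*Then $\mathbf 1/p+\boldsymbol\delta^\circ\in\mathbf F_0$. Whenever $\mathbf 1/p+\boldsymbol\delta\in\mathbf F_0$,*

$$(\mathbf z-\boldsymbol\delta^\circ)^\top(\boldsymbol\delta-\boldsymbol\delta^\circ)\le-(s_+-3h)\sum_c(\delta_c+h), \tag{10}$$

*where $c$ runs over the centers of regular cherries.*

*Proof. Feasibility.* Each point in the support of $\boldsymbol\delta^\circ$ is a light sample or a center. Two such points from different clusters share no feature, since the clusters would then be within distance 3. Within a cluster, regularity and Lemma 1(2) show that only the two features of a cherry can contain two support points. On those features $\boldsymbol\delta^\circ$ sums to zero.

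It remains to check Eq. (8) for a feature with one support point. At an uncovered sample it holds by the definition of $j_v$. At an end it holds because $j\ge1$ and $h\le2/p$. At a center it holds because $p-j\ge1$.

*Choosing features.* Each light $v\notin Z$ with $j_v<\infty$ is given an eligible feature as follows.

- A single sample takes any eligible feature.
- A pair that lies in a common pure feature takes that feature, once, for both members.
- In any other pair, a member with two or more eligible features takes one that is not on the path joining the pair. A member with only one eligible feature takes it. That feature is pure, because the member is not poor.

In the third case, neither chosen feature contains the other member. If the two features intersect, they form the path joining the pair. Both members then have only one eligible feature, so they form a cherry. Hence the chosen features are disjoint except at the centers of regular cherries.

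*Multipliers.* For the feature $e$ chosen by $v$, let $\mathbf a_e$ have entries $y_vy_i$ on $e$ and zero elsewhere. Put $\omega_e=s_v-\delta_v^\circ\in[0,s_v]$. If $\omega_e>0$, the upper bound in Eq. (8) is tight at $\boldsymbol\delta^\circ$. So $\omega_e\mathbf a_e^\top(\boldsymbol\delta-\boldsymbol\delta^\circ)\le0$. Define $\mathbf g$ by

$$\mathbf z-\boldsymbol\delta^\circ=\sum_e\omega_e\mathbf a_e-(s_+-3h)\sum_c\mathbf 1_{\{c\}}+\mathbf g .$$

Then $\mathbf g$ vanishes on light samples. It vanishes at the centers because $s_++h=2(s_+-h)-(s_+-3h)$. At any other sample of a chosen feature, $g_i=s_i\pm\omega_e\in[0,2s_i]$, since $s_v\le s_i$. Everywhere else, and in particular outside $R$, $g_i=s_i$.

Proposition 1, applied to both classes, gives $\mathbf g^\top\boldsymbol\delta\le0$. Also $\mathbf g^\top\boldsymbol\delta^\circ=0$. This proves Eq. (10). □

**Theorem 2.** *Consider the model without bias, with $m/\sqrt n\to\infty$. W.h.p., the constraint never binds if and only if there is no cherry. Moreover,*

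$$\Pr(\text{the constraint never binds})=e^{-\mu_2}+o(1).$$

*If $\mu_2$ is bounded, then w.h.p., for all real $k\ge1$,*

$$p\,\theta_i(p/k)=\begin{cases}\min\bigl(\frac{k+2}3,\,2\bigr),&i\text{ is an end of a cherry},\\ \max\bigl(\frac{4-k}3,\,0\bigr),&i\text{ is the center of a cherry},\\ \min(k,\,2j_i+1),&\text{otherwise},\end{cases} \tag{11}$$

*and if a cherry exists, the constraint binds exactly for $\lambda<p/4$.*

*Proof.* By Proposition 2, assume $0<\kappa<\infty$. For $\lambda\ge p$ the point $\mathbf 1/\lambda$ is feasible, so the constraint does not bind. For $\lambda=p/k$, use Proposition 3 with $s_+=s_-=s=(k-1)/p$.

Suppose $\mu_2$ is bounded. By Eq. (9), w.h.p. $Z=\emptyset$, and then $\mathbf 1/p+\mathbf z=\mathbf 1/\lambda$. Take $h=\min(s/3,1/p)$, so that $\mathbf 1/p+\boldsymbol\delta^\circ$ is the nonnegative point in Eq. (11).

If $k\le4$ or there is no cherry, the right side of Eq. (10) is zero. The point is then $\boldsymbol\eta(\lambda)$, and the constraint does not bind. Otherwise the right side is $-(s-3h)\sum_c\theta_c$, which is nonpositive on the orthant, so the point is $\boldsymbol\theta(\lambda)$. Slightly increasing $h$ keeps the point in $\mathbf F_0$ and decreases $2(s-h)^2+(s+h)^2$, because $s>3h$. So the constraint binds.

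Suppose $\mu_2\to\infty$. By Eq. (9) and Lemmas 1(3) and 2, w.h.p. $|Z|=o(\mu_2)$ and there are $(1-o(1))\mu_2$ regular cherries. Take $k=7$ and $h=s/3=2/p$. By Eq. (10), $\mathbf 1/p+\boldsymbol\delta^\circ$ is the projection of $\mathbf 1/p+\mathbf z$ onto $\mathbf F_0$. Hence

$$\|\boldsymbol\eta(p/7)-\mathbf 1/p-\boldsymbol\delta^\circ\|^2\le s^2|Z|=o(\mu_2).$$

The point $\mathbf 1/p+\boldsymbol\delta^\circ$ equals $-1/p$ at $(1-o(1))\mu_2$ distinct centers. So $\boldsymbol\eta(p/7)$ has a negative entry. The probability formula follows from Lemma 2. □

Here $\lambda_{\max}=p$, so $k$ is the index of the grid $\lambda_{\max}/k$ used in [1]. In the critical window, for every $p$, the dual path bends only at integer values of $k$. Beyond $k=4$, the number of zero dual variables is asymptotically Poisson.

### 3.6 Following the Path to Its End

Return to the model with bias. The hard-margin SVM minimizes $\|\mathbf w\|_1$ subject to all margins being at least one. *Proliferation* holds if this problem is feasible and every solution has all margins equal to one.

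The dual of the hard-margin problem maximizes $\mathbf 1^\top\boldsymbol\theta=2S(\boldsymbol\theta)+2n_+/p$ over $\mathbf F_1\cap\mathbb R^n_+$. The dual of minimum-$L_1$ interpolation maximizes the same function over $\mathbf F_1$. If these two values differ, proliferation fails. If $\boldsymbol\eta(\lambda)$ is one fixed positive vector for all small $\lambda$, that vector solves both duals, and proliferation holds by complementary slackness.

Let $d_*=m\sum_rrq_r/n_+$ be the expected number of features of any kind at a positive sample.

**Theorem 3.** *Consider the model with bias, with $\pi<1/2$. Suppose that $d_+/L\to\gamma_+\in(1/2,1)$, $d_-/L\to\gamma_->1$, and $d_*/L\to\gamma_*$. Then w.h.p.:*

1. *If $\gamma_*<1$, the constraint binds for some $\lambda$ but for no sufficiently small $\lambda$, and proliferation holds.*
2. *If $\gamma_*>1$, the data are separable, the constraint binds for all sufficiently small $\lambda$, and proliferation fails.*

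*Proof.* Here $\mu_1\to\infty$ and $\mu_2\to0$. So w.h.p. case (B) in the proof of Theorem 1 holds, there is no cherry, and $Z=\emptyset$. By Eq. (4), w.h.p. every negative sample is heavy.

1\. The constraint binds somewhere by Theorem 1. Since $n_+e^{-d_*}\to\infty$, the moment computation for $N_1$, applied to all features, shows that w.h.p. some positive sample has $j_v=\infty$.

For $0\le s_+\le s_-$, Proposition 3 shows that the projection of $(1/p+s_i)_i$ onto $\mathbf F_0$ has entries

$$\theta_i^\circ=1/p+\min(s_+,2j_i/p).$$

It does not depend on $s_-$, and

$$\mathbf y^\top\boldsymbol\theta^\circ=\frac{n_+-n_-}p+\sum_{v\in V_+}\min(s_+,2j_v/p).$$

This function of $s_+$ is continuous, negative at zero, and unbounded above. Fix $s_+$ at a root.

For $1/\lambda\ge1/p+s_+$, take $s_-=2/\lambda-2/p-s_+\ge s_+$. Then $(1/p+s_i)_i$ differs from $\mathbf 1/\lambda$ by a multiple of $\mathbf y$. So $\boldsymbol\eta(\lambda)$ equals the fixed positive vector $\boldsymbol\theta^\circ$.

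2\. Now w.h.p. every positive sample lies in some feature. On $\mathbf F_1\cap\mathbb R_+^n$, every negative sample has $\theta_u\le1$ because it is covered. Hence every positive sample has $\theta_v\le p$. The hard-margin dual is thus bounded, so the data are separable. By Eq. (5),

$$S\le(1+1/p)|I|+p|Z_+|=(1+1/p+o(1))|I|\quad\text{on }\mathbf F_1\cap\mathbb R_+^n .$$

Comparison with Eq. (7) shows that the two linear programs have different values and that the constraint binds for all $T\ge L^3$. □

## 4 Examples

### 4.1 Features That Ignore the Labels

Let the features be uniform $p$-sets, and let $n_+=\pi n$ with $\pi<1/2$. Then $d_+=(1+O(1/n))\,p\pi^{p-1}m/n$, and $d_-$ is larger by a constant factor. Table 1 follows from Theorems 1 and 2. Between the two thresholds, the bias alone decides whether the SVM is a Lasso.

**Table 1.** Limit of the probability that the constraint never binds, for fixed real $c$

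| Model | $p\,\pi^{p-1}m/n$ | Limit |
|---|---|---|
| With bias | $\ln n+c$ | $\exp(-\pi e^{-c})$ |
| Without bias | $\frac12(\ln n+2\ln\ln n+c)$ | $\exp\bigl(-\pi(p-1)^2e^{-c}/8\bigr)$ |

### 4.2 Features That Favor One Class

Let $p=2$, $\pi=1/3$, $(q_0,q_1,q_2)=(2/3,1/6,1/6)$, and $m\sim\kappa n\ln n$. Then $(\gamma_+,\gamma_-,\gamma_*)=(\kappa,2\kappa,3\kappa/2)$. Table 2 follows from Theorems 1 and 3.

**Table 2.** Behavior of the model with bias as features are added (w.h.p.)

| Range | Binds somewhere | Binds for all small $\lambda$ | Proliferation |
|---|---|---|---|
| $1/2<\kappa<2/3$ | yes | no | holds |
| $2/3<\kappa<1$ | yes | yes | fails |
| $\kappa>1$ | no | no | holds |

### 4.3 Screening above the Threshold

Above the threshold of Theorem 1, fix $0<\lambda_2<\lambda_1<2p(1-\pi)$, so that $\boldsymbol\theta(\lambda_1)=\bar{\boldsymbol\theta}$. The region of [1] is the orthant intersected with the ball whose diameter runs from $\bar{\boldsymbol\theta}$ to $\bar{\boldsymbol\theta}+\mathbf v$. Here $\mathbf v$ is the component of $(1/\lambda_2-1/\lambda_1)\mathbf 1$ orthogonal to $\mathbf 1/\lambda_1-\bar{\boldsymbol\theta}$.

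Since $\beta$ stays away from $1/p$, the vector $\mathbf v$ has norm $\Theta(\sqrt n)$. Its entries are bounded, because it is constant on each class. For a small constant $\varepsilon>0$ and large $n$, the region therefore contains $\bar{\boldsymbol\theta}+\varepsilon\mathbf v+3\cdot\mathbf 1_{\{i\}}$ for every sample $i$. That point violates the constraint of every feature at $i$, so no feature is discarded.

The constraint that helps in this regime is $\mathbf y^\top\boldsymbol\theta=0$. Replacing $\mathbf 1$ by its projection $\lambda_0\bar{\boldsymbol\theta}$ leaves the dual problem unchanged, and amounts to the usual centering of a Lasso response. The same construction then gives $\mathbf v=\mathbf 0$ and retains only the pure positive features.

## 5 Conclusion

On random sparse binary data, the $L_1$-regularized $L_2$-SVM becomes a Lasso along its whole path at a sharp threshold of order $n\ln n$. The last obstruction is an uncovered minority sample when there is a bias, and a cherry when there is none. Agreement at the hard-margin limit does not imply agreement along the path, and it can be lost by adding features.

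The results are asymptotic and assume one fixed feature length. Growing or unequal lengths, and the model with bias and asymptotically balanced classes, remain open.
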